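\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Var}{\operatorname{Var}}

\title{Bounding Probabilities Of Causation\\ From Arbitrarily Many Marginal Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Datasets that each record a different treatment, together with one common binary outcome, can narrow the bounds on the Probabilities of Causation. Symbolic bounds of this kind have been available for a binary target treatment and a \emph{single} auxiliary dataset. We treat \emph{any number} of datasets with independent, finitely valued treatments. We characterise the identified set of the Probability of Necessity and Sufficiency, and give it in closed form for one auxiliary dataset and any number of target arms. Our main result shows that many datasets act through one number, the total variance $\sigma^2$ that they explain. If no auxiliary treatment moves the outcome probability by more than $\varepsilon$, the sharp upper bound lies between the values of an explicit function at $\sigma^2+3\varepsilon$ and $\sigma^2-\varepsilon$. The constants do not depend on the number of datasets, the order $\varepsilon$ is optimal, and strong treatments can be retained exactly. For unrestricted effects, we show that computing the sharp bound is \#P-hard, and we approximate it by a linear program of polynomial size.
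\end{abstract}

\section{Introduction}

The Probabilities of Causation \cite{pearl} measure how often a treatment makes the difference to an individual's outcome. Even a randomised trial does not point identify them, since no individual is seen under two treatments. The trial only \emph{partially identifies} them, through the bounds of Tian and Pearl \cite{tp}, and narrower bounds need further information.

Most of the literature takes this information from covariates that are recorded together with the treatment of interest \cite{dawid,mueller,kallus}. Recent work covers multivalued variables \cite{shuli,shulei} and separately recorded covariates \cite{xie}, but the data still contain the treatment of interest. The causal marginal problem of Gresele et al.\ \cite{gresele} concerns a different situation. One dataset records the target treatment $X$ and the outcome $Z$, while another records a second treatment $Y$ and $Z$, but not $X$. Sani, Mastakouri and Janzing \cite[Theorem 2]{smj} obtained symbolic bounds in this situation when all three variables are binary and some value of $Y$ determines $Z$. They left the combination of multiple marginal datasets to future work. That case arises, for instance, when many genetic variants are each reported separately against one disease.

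The closest work to ours is by Sani and Mastakouri \cite{sm}, who removed the requirement that a value of $Y$ determines $Z$ and allowed $Y$ any finite range. To our knowledge, theirs are the strongest symbolic bounds for the problem. They use a binary $X$ and one auxiliary dataset. Several auxiliary treatments cannot be merged into a single $Y$, because their joint distribution with $Z$ is unobserved. Nor is it enough to use them one at a time. In Example \ref{ex:weak}, no single dataset improves on Tian and Pearl, yet together they remove more than $70\%$ of the interval. General numerical methods \cite{duarte} apply, but their programs grow at least exponentially with the number of treatments.

We go beyond these results in three ways. First, we give the sharp bound in closed form for a target treatment with any number of arms (Theorem \ref{thm:one}). Second, and mainly, we give a symbolic bound for any number of datasets, and prove that it is sharp up to an error of optimal order (Theorem \ref{thm:main}). The difficulty lies in sharpness, which requires a causal model that reproduces every marginal \emph{exactly}. We build one from a bounded martingale. Third, we show that the exact bound is hard to compute, and give an efficient approximation (Theorem \ref{thm:lp}).

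Deciding whether the marginals fit together at all is an older, non-causal question. For two treatments it is answered by conditions of Gale--Ryser type \cite{gkrs}. For more, it is studied as the feasibility of independent beliefs \cite{abst,hst} and of reduced-form mechanisms \cite{gnr}. We indicate below where we use ideas from this work.

Section \ref{sec:prelim} fixes notation, and Section \ref{sec:marginal} restates the counterfactual problem in terms of conditional means. Section \ref{sec:gauss} presents the two estimates behind the main theorem. Section \ref{sec:bounds} contains the bounds, Section \ref{sec:lp} treats computation, and Section \ref{sec:disc} concludes. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prelim}

The target treatment $X$ has arms $0,\dots,K-1$, where $K\ge2$. The auxiliary treatments $Y=(Y_1,\dots,Y_d)$ take values in finite sets $\cY_1,\dots,\cY_d$. Every treatment value has positive probability. By a Structural Causal Model (SCM) we mean a model
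\[
Z=f(X,Y,N_Z)\in\{0,1\},\qquad X,Y_1,\dots,Y_d,N_Z\ \text{mutually independent}.
\]
For $d=1$ this is the collider model of \cite{gresele,smj}. The function $f$ is arbitrary, so the treatments may interact in any way. The counterfactual outcomes are $Z_x=f(x,Y,N_Z)$. We write
\[
\pi_x=\Pp(X=x),\qquad p_x=\Pp(Z=1\mid X=x),\qquad q_i(y)=\Pp(Z=1\mid Y_i=y),
\]
and often abbreviate $q_i(Y_i)$ to $q_i$. Also $a_+=\max\{a,0\}$.

Label the two arms under comparison $0$ and $1$. The Probability of Necessity and Sufficiency is
\[
\mathrm{PNS}=\Pp(Z_1=1,\ Z_0=0).
\]
The Probabilities of Necessity and of Sufficiency equal $\mathrm{PNS}/p_1$ and $\mathrm{PNS}/(1-p_0)$, so bounds on PNS carry over to them. From $\Pp(X,Z)$ alone we have the bounds of \cite{tp},
\begin{equation}\label{eq:tp}
\theta_-:=(p_1-p_0)_+\ \le\ \mathrm{PNS}\ \le\ \min\{p_1,1-p_0\}=:\theta_+ .
\end{equation}
Their width is $\min\{p_0,p_1,1-p_0,1-p_1\}\le\frac12$. Throughout, $\theta$ denotes a point of $[\theta_-,\theta_+]$.

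\section{Counterfactuals And Many Causal Marginals}\label{sec:marginal}

\subsection{Causal Marginal Problem}

The data are the distributions $\Pp(X,Z),\Pp(Y_1,Z),\dots,\Pp(Y_d,Z)$. We assume that they agree on $p=\Pp(Z=1)$. An SCM is \emph{compatible} if it has these marginals, and the data are \emph{compatible} if such an SCM exists. A value $\theta$ is \emph{attainable} if it is the PNS of a compatible SCM. The sharp upper bound $U$ is the supremum of the attainable values. A supremum or maximum over the empty set is $-\infty$.

For binary $X$ and one binary $Y$ with conditional $q$, the bound of \cite{smj} reads
\begin{equation}\label{eq:smj}
U\le\min\{p_1-\Pp(q=1),\ 1-p_0-\Pp(q=0)\}.
\end{equation}
Put $m=\min\{\pi_0,\pi_1\}$. For binary $X$ and one finitely valued $Y$, the bound of \cite[Theorem 2]{sm} reads
\begin{equation}\label{eq:sm}
U\le\min\Big\{p_1-\frac{\E(q-1+m)_+}{m},\ \ 1-p_0-\frac{\E(m-q)_+}{m}\Big\},
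\end{equation}
which implies \eqref{eq:smj}.

\subsection{Relating Conditional Means To Counterfactuals}

The auxiliary datasets see the counterfactual outcomes only through $\sum_x\pi_xZ_x$. This sum contains the term $m(Z_0+Z_1)=m\min(Z_0,Z_1)+m\max(Z_0,Z_1)$. When $\mathrm{PNS}=\theta$, the minimum and the maximum have means $p_1-\theta$ and $p_0+\theta$. We therefore introduce two artificial arms $\wedge$ and $\vee$, and assign weights $c_j$ and success rates $s_j(\theta)$ as follows:
\[
\begin{array}{c|cccc}
j & x\in\{0,1\} & x\ge2 & \wedge & \vee\\ \hline
c_j & \pi_x-m & \pi_x & m & m\\
s_j(\theta) & p_x & p_x & p_1-\theta & p_0+\theta
\end{array}
\]
Indices of weight zero are dropped. Note that $\sum_jc_j=1$ and $\sum_jc_js_j(\theta)=p$. For a function $\psi$ on $[0,1]$, put
\[
\Lambda_\theta(\psi)=\sum_jc_j\,\psi(s_j(\theta)).
\]

\begin{definition}[splitting]
A \emph{splitting} of $\theta$ is a family of functions $h_j(Y)\in[0,1]$ with
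\begin{equation}\label{eq:split}
\E h_j=s_j(\theta)\quad\text{for all }j,\qquad
\E\Big[\sum_jc_jh_j\,\Big|\,Y_i\Big]=q_i\quad\text{for all }i.
\end{equation}
For $H\subseteq\{1,\dots,d\}$, an \emph{$H$-splitting} is defined in the same way, except that the $h_j$ depend only on $Y_H=(Y_i)_{i\in H}$ and the second condition is required only for $i\in H$.
\end{definition}

\begin{lemma}[relating splittings to PNS]\label{lem:split}
A value $\theta$ is attainable if and only if it has a splitting.
\end{lemma}

A splitting need not obey the pointwise relations, such as $h_\wedge\le h_\vee$, that true counterfactual probabilities satisfy. This is what allows us to construct each $h_j$ separately.

\section{Gaussian Isoperimetric Estimates}\label{sec:gauss}

By Lemma \ref{lem:split}, we need to know how strongly a function with values in $[0,1]$ can depend on each of many independent variables. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The Gaussian isoperimetric function is
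\[
I(s)=\varphi(\Phi^{-1}(s)),\qquad I(0)=I(1)=0.
\]
It is continuous, strictly concave and symmetric about $\frac12$. On $(0,1)$ it satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$.

In the next two lemmas, $W,Y_1,\dots,Y_n$ are independent and finitely valued, and $\xi_i=\xi_i(Y_i)$ are real variables with $\E\xi_i=0$ and $|\xi_i|\le\tau$, where $\tau>0$.

\begin{lemma}[limit on marginal effects]\label{lem:upper}
Suppose $\sum_i\E\xi_i^2=1$. If $g(W,Y_1,\dots,Y_n)\in[0,1]$ and $h=\E[g\mid W]$, then
\[
\E\Big[g\sum_i\xi_i\Big]\le \E I(h)+\frac\tau2 .
\]
\end{lemma}

This is a conditional form of the known bound on the level-one Fourier weight of functions with small influences \cite{kkmo}. Our main technical step is a converse in which every conditional mean is prescribed exactly.

\begin{lemma}[exact realisation of marginal effects]\label{lem:build}
Suppose $\sum_i\E\xi_i^2\le1$. Let $h(W)\in[0,1]$ and $0\le\kappa\le(\E I(h)-\frac34\tau)_+$. Then there is a function $g(W,Y_1,\dots,Y_n)\in[0,1]$ with
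\[
\E[g\mid W]=h,\qquad \E[g\mid Y_i]=\E h+\kappa\,\xi_i\quad\text{for all }i.
\]
\end{lemma}

We obtain $g$ as the last term of a martingale $M_i=M_{i-1}+a_i\xi_i$, where $a_i$ depends on the past and has mean $\kappa$. The conditional means are then automatically correct, and the work is to keep $M_i$ in $[0,1]$. Tracking $I$ along a martingale is an idea from stochastic proofs of Gaussian isoperimetry and noise stability \cite{bm,eldan}. Those proofs use continuous paths, whereas we must control jumps with arbitrary distributions.

\section{Bounding Probabilities Of Causation}\label{sec:bounds}

We begin with compatibility and the shape of the identified set. For a function $F(Y)$, let
\[
L_F(s)=\max\{\E[Fh]:\ 0\le h(Y)\le1,\ \E h=s\}.
\]
This is the integral of $F$ over its top $s$-fraction of probability.

\begin{theorem}\label{thm:exact}
For any $K$ and $d$, a value $\theta$ is attainable if and only if
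\begin{equation}\label{eq:dual}
\sum_{i=1}^d\E[f_i(Y_i)\,q_i(Y_i)]\le\Lambda_\theta(L_F)\qquad\text{for every }F=\sum_{i=1}^df_i(Y_i).
\end{equation}
The data are compatible if and only if this holds at $\theta_-$. In that case the set of attainable values is $[\theta_-,U]$.
\end{theorem}

Testing marginals against additive functions is a standard duality; see for example \cite{abst}. Lemma \ref{lem:split} makes it apply to PNS. The theorem shows that no number of datasets can raise the lower bound, as was known for one auxiliary dataset and binary $X$ \cite{gresele,sm}. It remains to find $U$.

\begin{theorem}\label{thm:one}
Let $d=1$ and let $K$ be arbitrary. For $B\subseteq\cY_1$ put
\[
w_B=\Pp(Y\in B),\qquad \Delta(B)=\sum_x\pi_x\min\{p_x,w_B\}-\Pp(Z=1,Y\in B).
\]
The data are compatible if and only if $\min_B\Delta(B)\ge0$, and then
\begin{equation}\label{eq:one}
U=\min_B\Big\{(p_1-w_B)_++(w_B-p_0)_++\frac{\Delta(B)}{m}\Big\}.
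\end{equation}
Both minima may be restricted to the at most $|\cY_1|+1$ sets $\{y:q_1(y)\ge t\}$, $t\in\mathbb R$. For $K=2$, formula \eqref{eq:one} equals the right side of \eqref{eq:sm}.
\end{theorem}

The condition $\Delta\ge0$ is the classical one \cite{gkrs}. Formula \eqref{eq:one} shows that the slack in it determines the counterfactual bound.

We now turn to many datasets. Choose any set $H\subseteq\{1,\dots,d\}$ of datasets to be retained in full, and summarise the others by
\[
\sigma^2=\sum_{i\notin H}\Var q_i(Y_i),\qquad \varepsilon=\max_{i\notin H}\max_y|q_i(y)-p|.
\]
Both are zero if every dataset is retained. Define
\[
\Gamma_H(\theta)=\max\Big\{\sum_jc_j\,\E I(h_j):\ (h_j)\text{ is an $H$-splitting of }\theta\Big\},\qquad
U_H(v)=\max\big\{\theta:\ \Gamma_H(\theta)\ge\sqrt{v_+}\big\}.
\]
These functions do not involve the datasets outside $H$. By compactness, the maxima are attained when the sets are nonempty. For $H=\emptyset$ there is nothing to optimise, and $\Gamma_\emptyset$ is the strictly decreasing function
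\begin{equation}\label{eq:gamma}
\Gamma_\emptyset(\theta)=\sum_x\pi_xI(p_x)+m\big[I(p_1-\theta)+I(p_0+\theta)-I(p_1)-I(p_0)\big].
\end{equation}

\begin{theorem}[main theorem]\label{thm:main}
For all $K$ and $d$, all data, and every $H$,
\[
U_H(\sigma^2+3\varepsilon)\ \le\ U\ \le\ U_H(\sigma^2-\varepsilon).
\]
In particular, every compatible SCM satisfies $\Gamma_H(\mathrm{PNS})\ge\sqrt{(\sigma^2-\varepsilon)_+}$, and every $\theta$ with $\Gamma_H(\theta)\ge\sqrt{\sigma^2+3\varepsilon}$ is the PNS of an SCM that reproduces all $d+1$ marginals exactly.
\end{theorem}

Thus weak treatments act through the total variance they explain. For $H=\emptyset$, as $\sigma\to\sum_x\pi_xI(p_x)$ and $\varepsilon\to0$, the identified set of compatible data shrinks to the point $\theta_-$. This is the value usually obtained by \emph{assuming} monotonicity. Away from this limit, the error in PNS is linear in $\varepsilon$.

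\begin{corollary}\label{cor:error}
If the data are compatible and $0<\sigma<\sigma_*:=\Gamma_H(\theta_-)$, then
\[
|U-U_H(\sigma^2)|\le\frac{2\varepsilon}{\sigma(\sigma_*-\sigma)}.
\]
\end{corollary}

No formula based on the same summaries has an error of smaller order.

\begin{proposition}\label{prop:optimal}
Take $H=\emptyset$. There are a binary distribution $\Pp(X,Z)$ and constants $\sigma\in(0,\sigma_*)$ and $c>0$ with the following property. For all large $d$, there are two collections of $d$ binary datasets, each compatible with $\Pp(X,Z)$, that have this $\sigma$ and have $\varepsilon=\sigma\sqrt{3/d}$, while their sharp upper bounds differ by at least $c\varepsilon$.
\end{proposition}

\begin{example}[many weak treatments]\label{ex:weak}
Let $\pi_0=\pi_1=\frac12$, $p_0=0.2$ and $p_1=0.6$, so that \eqref{eq:tp} gives $[0.4,0.6]$. Let $H=\emptyset$, $\sigma=0.3$ and $\varepsilon\le0.001$. Every $q_i$ is below $\frac12$ and has mean $0.4$, so \eqref{eq:sm} equals $0.6$ for each dataset. In contrast, \eqref{eq:gamma} gives
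\[
\Gamma_\emptyset(0.445)\approx0.30529>\sqrt{0.093},\qquad \Gamma_\emptyset(0.455)\approx0.29818<\sqrt{0.089}.
\]
Hence all such data are compatible, and the identified set is $[0.4,U]$ with $0.445\le U\le0.455$.
\end{example}

\begin{example}[degenerate conditionals]\label{ex:deg}
Suppose that each $Y_i$ with $i\in H$ is binary and has $q_i(1)=1$. Let $D=1-\prod_{i\in H}\Pp(Y_i=0)$. Every function in an $H$-splitting must equal $1$ unless $Y_H=0$, and its mean fixes its one remaining value. These functions do match each $q_i$, $i\in H$, because $\E q_i=p$. Therefore
\[
\Gamma_H(\theta)=(1-D)\sum_jc_j\,I\Big(\frac{s_j(\theta)-D}{1-D}\Big)
\]
if all $s_j(\theta)\ge D$, and $\Gamma_H(\theta)=-\infty$ otherwise. With $K=2$ and no further datasets, Theorem \ref{thm:main} gives $U=\min\{p_1-D,1-p_0\}$ for compatible data. For $|H|=1$ this recovers the corresponding case of \cite[Theorem 2]{smj}. The case $q_i(1)=0$ is symmetric.
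\end{example}

\section{Reasoning With Strong Treatments Using Linear Programming}\label{sec:lp}

For compatible data, the variables $q_i-p$ are projections of $Z-p$ onto mutually orthogonal subspaces, so $\sum_i\Var q_i\le\frac14$. If all treatment values have probability at least $w$, it follows that retaining at most $1/(4w\varepsilon_0^2)$ datasets achieves $\varepsilon\le\varepsilon_0$, however large $d$ is. With rare treatment values, however, many datasets can have strong effects. An efficiently computable exact formula cannot be expected.

\begin{proposition}\label{prop:hard}
Computing $U$ from rational data is \#P-hard under Turing reductions. This holds even if all treatments are uniform and binary, $p_0=p_1=\frac12$, and the data come from an SCM with $\frac14\le\Pp(Z=1\mid X,Y)\le\frac34$.
\end{proposition}

The martingale view still gives an efficient approximation, because only the current value of the martingale has to be remembered.

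\begin{theorem}\label{thm:lp}
Let $1/\delta$ be a positive integer. There is an explicit linear program with $O(Kd^2\delta^{-2}\sum_i|\cY_i|)$ variables and constraints whose value $\widehat U$ has the following properties.
\begin{enumerate}
\item[(a)] $U\le\widehat U$.
\item[(b)] If the program is feasible, then $\widehat U/(1+2\delta)$ is the PNS of an SCM with the given treatment distributions, whose conditionals $p_x$ and $q_i(y)$ are all within $\delta$ of the data.
\item[(c)] If some compatible SCM has $\eta\le\Pp(Z=1\mid X,Y)\le1-\eta$ with $\eta>0$, then $\widehat U\le U+\delta/(2\eta)$.
\end{enumerate}
\end{theorem}

Related methods are known in auction theory. Sequential formulations give small linear programs for single-item auctions \cite{alaei}, and sampling gives randomised approximations to general sets of reduced forms \cite{cdw}. Our program is deterministic and always returns a valid bound.

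\section{Discussion}\label{sec:disc}

\paragraph{Connection to information theoretic bounds} The approach to multiple datasets suggested in \cite{smj} uses entropy inequalities, which give necessary conditions. Theorem \ref{thm:main} shows that for weak treatments, the condition based on $I$ is both necessary and sufficient up to order $\varepsilon$.

\paragraph{Assumptions} As in \cite{gresele,smj}, the outcome is binary, the treatments are independent, and all datasets are exact marginals of one distribution. We do not treat sampling error, or the differing assignment mechanisms that \cite{sm} also considers. In a genetic application, correlated variants would have to be grouped into independent blocks, with each block observed jointly with the outcome.

\paragraph{Future work on multivalued outcomes} With more than two outcome values, the martingale moves in a simplex and $\sigma^2$ becomes a covariance matrix. Our proofs use the order of the real line and do not cover this case.

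\paragraph{Conclusion} We extended symbolic bounds for the causal marginal problem to any number of arms and any number of datasets. The bound is exact for one auxiliary dataset, and accurate to the optimal order for many weak ones. Appendix \ref{app:ext} extends the criteria from PNS to the whole joint distribution of the counterfactual outcomes.

\newpage
\appendix
\noindent{\Huge\textbf{Appendix}}

\section{Proof Of Lemma \ref{lem:split}}

In any SCM, $X$ is independent of $(Y,(Z_x)_x)$. Hence an SCM with the given treatment distributions is compatible exactly when
\begin{equation}\label{eq:compat}
\E Z_x=p_x\quad\text{for all }x,\qquad \E\Big[\sum_x\pi_xZ_x\,\Big|\,Y_i\Big]=q_i\quad\text{for all }i.
\end{equation}
Moreover, every conditional law of $(Z_x)_x$ given $Y$ comes from an SCM. Indeed, let $N_Z$ contain one draw from this law for each value $y$, and let $f(x,y,N_Z)$ be coordinate $x$ of the draw for $y$.

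We use Strassen's theorem \cite{strassen} in the following form. If bounded real variables $R$ and $N$ have equal means and $\E(R-t)_+\le\E(N-t)_+$ for all $t$, then they have a coupling with $\E[N\mid R]=R$. Let $V$ be uniform on $[0,1]$.

\begin{lemma}\label{lem:couple}
Let $c_j\ge0$ and $s_j\in[0,1]$ be finitely many numbers, and let $h_j(Y)\in[0,1]$ satisfy \eqref{eq:split} for these numbers. Let $\zeta\in\{0,1\}^K$ be random, with $\E\zeta_x=p_x$, and suppose that $\sum_x\pi_x\zeta_x$ has the law of $N=\sum_jc_j\one\{V\le s_j\}$. Then in some compatible SCM, $(Z_x)_x$ has the law of $\zeta$.
\end{lemma}

\begin{proof}
Put $R=\sum_jc_jh_j$, so that $\E R=\E N$. Fix $t$ and let $w=\Pp(R>t)$. Since $\E[h_j\one\{R>t\}]\le\min\{s_j,w\}$,
\[
\E(R-t)_+\le\sum_jc_j\min\{s_j,w\}-tw=\E[(N-t)\one\{V\le w\}]\le\E(N-t)_+ .
\]
Given $Y$, draw $N'$ from the conditional law of $N$ given $R=R(Y)$ in Strassen's coupling. Then draw $(Z_x)_x$ from the law of $\zeta$ given $\sum_x\pi_x\zeta_x=N'$. This vector has the law of $\zeta$, and $\E[\sum_x\pi_xZ_x\mid Y]=R$. Thus \eqref{eq:compat} holds.
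\end{proof}

\paragraph{Proof of Lemma \ref{lem:split}} Given a compatible SCM with $\mathrm{PNS}=\theta$, set
\[
h_x=\E[Z_x\mid Y],\qquad h_\wedge=\E[\min(Z_0,Z_1)\mid Y],\qquad h_\vee=\E[\max(Z_0,Z_1)\mid Y].
\]
These have means $s_j(\theta)$, and $\sum_jc_jh_j=\E[\sum_x\pi_xZ_x\mid Y]$. By \eqref{eq:compat} they form a splitting.

Conversely, suppose $\theta$ has a splitting. Choose $\ell\in\{0,1\}$ with $\pi_\ell=m$, and set
\[
\zeta_x=\one\{V\le p_x\}\quad(x\ne\ell),\qquad
\zeta_\ell=\one\{V\le p_1-\theta\}+\one\{V\le p_0+\theta\}-\zeta_{1-\ell}.
\]
Since $0\le p_1-\theta\le p_{1-\ell}\le p_0+\theta\le1$, the variable $\zeta_\ell$ is binary with mean $p_\ell$. We have $\zeta_0=\zeta_1=1$ exactly when $V\le p_1-\theta$, so $\Pp(\zeta_1=1,\zeta_0=0)=\theta$. Finally, $\sum_x\pi_x\zeta_x=\sum_jc_j\one\{V\le s_j(\theta)\}$. Lemma \ref{lem:couple} now applies. \qed

\section{Proof Of Lemma \ref{lem:upper}}

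Put $S=\sum_i\xi_i$. Goldstein's theorem \cite[Theorem 1.1]{goldstein} states that, for independent centred summands of total variance one, the $L^1$ distance between the distribution function of $S$ and $\Phi$ is at most $\sum_i\E|\xi_i|^3$. Here this sum is at most $\tau$. The quantile coupling therefore gives a standard normal $G$ with $\E|S-G|\le\tau$, and we may take $(Y_1,\dots,Y_n,G)$ independent of $W$. As $S-G$ is centred,
\[
\E[g(S-G)]=\E[(g-\tfrac12)(S-G)]\le\tau/2.
\]
Among variables in $[0,1]$ with mean $s$, the expected product with $G$ is largest for $\one\{G>\Phi^{-1}(1-s)\}$, where it equals $I(s)$. Applying this conditionally on $W$ gives $\E[gG]\le\E I(h)$. Adding the two inequalities proves the lemma. \qed

\section{Proof Of Lemma \ref{lem:build}}

For $\kappa=0$ take $g=h$. So assume $0<\kappa\le\E I(h)-\frac34\tau$. In particular $\kappa\le I(\frac12)=(2\pi)^{-1/2}$. Write $v_i=\E\xi_i^2$, and let $C=(2/e)^{1/2}(2\pi)^{-1/4}$. Since $\max_xx^2\varphi(x)=C^2$, we have
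\begin{equation}\label{eq:slope}
|I'|\sqrt I\le C\quad\text{on }(0,1).
\end{equation}

\subsection{A Step Size That Stays In The Unit Interval}

Fix $t>0$. For $z\in(0,\frac12]$, there is a unique $z_0\in(0,z)$ with $z_0+tI(z_0)=z$, since the left side is continuous and strictly increasing on $[0,\frac12]$. Put $R_t(z)=I(z_0)$. Extend this by $R_t(0)=0$ and $R_t(1-z)=R_t(z)$.

Let $z\in(0,\frac12]$ and $R=R_t(z)$. The interval $[z-tR,z+tR]=[z_0,2z-z_0]$ lies in $[z_0,1-z_0]$. There $I\ge R$, and hence $I''\ge-1/R$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|r|\le tR\quad\Longrightarrow\quad z+r\in(0,1)\quad\text{and}\quad I(z+r)\ge I(z)+I'(z)r-\frac{r^2}{2R}.
\end{equation}
By concavity and \eqref{eq:slope}, we also have $I(z)\le I(z_0)+I'(z_0)tR$, and so
\begin{equation}\label{eq:radius}
I(z)\le R+Ct\sqrt R .
\end{equation}
By symmetry, \eqref{eq:taylor} and \eqref{eq:radius} hold for all $z\in(0,1)$. At $z\in\{0,1\}$, \eqref{eq:radius} is trivial.

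\subsection{A Deterministic Schedule}

Put $\beta=C\tau/\sqrt\kappa$, and for $u>0$ define
\[
A(u)=u^2-2\beta\sqrt u,\qquad J(u)=\kappa\Big(u+\frac{\beta}{\sqrt u}\Big).
\]
Differentiation gives $J'(u)=\kappa A'(u)/(2u)$. Let $u_*=(2\beta)^{2/3}$. The function $A$ is negative on $(0,u_*)$, and increases strictly from $0$ to $\infty$ on $[u_*,\infty)$. We may therefore define $u_0\ge u_1\ge\dots\ge u_n\ge u_*$ by
\[
A(u_i)=1-\sum_{k\le i}v_k .
\]
Then
\begin{equation}\label{eq:schedule}
J(u_{i-1})-J(u_i)=\int_{u_i}^{u_{i-1}}\frac{\kappa A'(u)}{2u}\,du\ge\frac{\kappa v_i}{2u_{i-1}} .
\end{equation}
From $A(u_0)=1$ we get $u_0\ge1$. From $A(1+\beta)\ge(1+\beta)^2-2\beta(1+\beta/2)=1$ we get $u_0\le1+\beta$. As $2/\sqrt{\pi e}<\frac34$, it follows that
\begin{equation}\label{eq:start}
J(u_0)\le\kappa(1+2\beta)=\kappa+2C\tau\sqrt\kappa\le\kappa+\frac{2\tau}{\sqrt{\pi e}}\le\E I(h).
\end{equation}

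\subsection{The Martingale}

Let $\mathcal F_i$ be generated by $W,Y_1,\dots,Y_i$. We construct $\mathcal F_i$-measurable variables $M_i\in[0,1]$ with $\E I(M_i)\ge J(u_i)$. By \eqref{eq:start}, we can start with $M_0=h$.

Given $M_{i-1}$, put $u=u_{i-1}$, $t=\tau/u$, $R=R_t(M_{i-1})$ and $\rho=\E R$. By Jensen's inequality, \eqref{eq:radius} and the induction hypothesis,
\[
\rho+Ct\sqrt\rho\ \ge\ \E I(M_{i-1})\ \ge\ J(u)=\kappa u+Ct\sqrt{\kappa u}.
\]
Hence $\rho\ge\kappa u>0$. Define
\[
a_i=\kappa R/\rho,\qquad M_i=M_{i-1}+a_i\xi_i .
\]
Then $a_i$ is $\mathcal F_{i-1}$-measurable, $\E a_i=\kappa$, and $0\le a_i\le R/u$. In particular $|a_i\xi_i|\le tR$. On the event $M_{i-1}\in(0,1)$, \eqref{eq:taylor} gives $M_i\in(0,1)$ and
\[
\E[I(M_i)\mid\mathcal F_{i-1}]\ge I(M_{i-1})-\frac{a_i^2v_i}{2R}\ge I(M_{i-1})-\frac{a_iv_i}{2u}.
\]
On the event $M_{i-1}\in\{0,1\}$ we have $a_i=0$, so $M_i=M_{i-1}$ and the outer inequality still holds. Taking expectations and using \eqref{eq:schedule},
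\[
\E I(M_i)\ge J(u_{i-1})-\frac{\kappa v_i}{2u_{i-1}}\ge J(u_i).
\]
This completes the induction.

The sequence $(M_i)$ is a martingale for $(\mathcal F_i)$. So $g=M_n$ satisfies $\E[g\mid W]=h$. Since $Y_i$ is independent of $\mathcal F_{i-1}$,
\[
\E[g\mid Y_i]=\E[M_i\mid Y_i]=\E M_{i-1}+(\E a_i)\,\xi_i=\E h+\kappa\xi_i .
\]
This proves the lemma. \qed

\section{Proof For Theorem \ref{thm:exact}}

Fix $\theta$. Let the $h_j$ range over functions with values in $[0,1]$ and means $s_j(\theta)$. The resulting tuples $(\E[\sum_jc_jh_j\mid Y_i])_{i\le d}$ form a nonempty compact convex set in a finite-dimensional space. Every linear functional on this space has the form $(r_i)_i\mapsto\sum_i\E[f_ir_i]$. With $F=\sum_if_i$, its maximum over the set is
\[
\sum_jc_j\max_{h_j}\E[Fh_j]=\Lambda_\theta(L_F).
\]
By the separation theorem, $(q_i)_i$ lies in the set exactly when \eqref{eq:dual} holds. Lemma \ref{lem:split} gives the first claim.

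The function $L_F$ is continuous and concave. On $[\theta_-,\theta_+]$ we have $p_1-\theta\le p_0+\theta$, and increasing $\theta$ moves these points apart while keeping their sum fixed. So $\Lambda_\theta(L_F)$ is continuous and nonincreasing in $\theta$. The attainable set is therefore either empty or a closed interval starting at $\theta_-$. \qed

\section{Proof For Theorem \ref{thm:one}}

Write $q=q_1$. Any function of $Y$ has the form $F=a_0+\sum_{k\ge1}a_k\one_{B_k}$, with nested sets $B_k$ and $a_k>0$ for $k\ge1$. The function $h$ of mean $s$ that fills the largest values of $F$ first maximises every $\E[h\one_{B_k}]$ simultaneously. Hence
\[
L_F(s)=a_0s+\sum_{k\ge1}a_k\min\{s,w_{B_k}\}.
\]
The constant contributes $a_0p$ to both sides of \eqref{eq:dual}, so it suffices to test indicators $F=\one_B$. With $w=w_B$, the test reads
\begin{equation}\label{eq:test}
\min\{p_1-\theta,w\}+\min\{p_0+\theta,w\}\ge\min\{p_1,w\}+\min\{p_0,w\}-\Delta(B)/m .
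\end{equation}
At $\theta_-$ the numbers $p_1-\theta$ and $p_0+\theta$ are $p_0$ and $p_1$ in some order, so the test becomes $\Delta(B)\ge0$. This proves the compatibility criterion.

Assume this criterion. The left side of \eqref{eq:test} equals $\min\{2w,\ p_0+p_1,\ w+p_1-\theta\}$. The first two entries are at least the right side. So \eqref{eq:test} is equivalent to
\[
\theta\le p_1+w-\min\{p_1,w\}-\min\{p_0,w\}+\Delta(B)/m,
\]
which gives \eqref{eq:one}. The right side can also be written as
\begin{equation}\label{eq:concave}
p_1+w+\frac1m\Big(\sum_{x=0}^{K-1}c_x\min\{p_x,w\}-\E[q\one_B]\Big).
\end{equation}
Both $\Delta(B)$ and $m$ times \eqref{eq:concave} have the form $\psi(w_B)-\E[q\one_B]$, where $\psi(w)$ is a minimum of finitely many affine functions $a+tw$. For each of these, $a+\E[(t-q)\one_B]$ is minimised by $B=\{q\ge t\}$. This justifies the restriction to level sets.

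Finally, let $K=2$, and let $k$ be an arm with $\pi_k=1-m$. The sum in \eqref{eq:concave} is $(1-2m)\min\{p_k,w\}$. Minimising over $B$ separately for the entries $w$ and $p_k$ gives
\[
p_1-\frac{\E(q-1+m)_+}{m}\qquad\text{and}\qquad p_1+\frac{(1-2m)p_k-\E(q-m)_+}{m}.
\]
Now $\E(q-m)_+=p-m+\E(m-q)_+$ and $p=m(p_0+p_1)+(1-2m)p_k$. So the second expression equals $1-p_0-\E(m-q)_+/m$. \qed

\section{Proof For Theorem \ref{thm:main}}

\subsection{Validity Of The Bound}

Let $\theta$ be attainable, and let $(g_j)$ be a splitting. The functions $h_j=\E[g_j\mid Y_H]$ form an $H$-splitting, so $\Gamma:=\Gamma_H(\theta)\ge0$. This is all that is needed if $\sigma=0$.

If $\sigma>0$, apply Lemma \ref{lem:upper} with $W=Y_H$, $\tau=\varepsilon/\sigma$, and $\xi_i=(q_i-p)/\sigma$ for $i\notin H$. Using \eqref{eq:split} and $\sum_jc_j=1$,
\[
\sigma=\sum_{i\notin H}\E[q_i\xi_i]=\sum_jc_j\,\E\Big[g_j\sum_{i\notin H}\xi_i\Big]\le\Gamma+\frac{\varepsilon}{2\sigma}.
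\]
Thus $2\sigma^2\le2\sigma\Gamma+\varepsilon\le\sigma^2+\Gamma^2+\varepsilon$. It follows that $\Gamma^2\ge\sigma^2-\varepsilon$, and so $\theta\le U_H(\sigma^2-\varepsilon)$.

\subsection{Construction Of A Compatible SCM}

Suppose $\Gamma:=\Gamma_H(\theta)\ge\sqrt{\sigma^2+3\varepsilon}$, and let $(h_j)$ be an $H$-splitting that attains $\Gamma$. If $\varepsilon=0$, then $q_i\equiv p$ for $i\notin H$, and $(h_j)$ is already a splitting. Otherwise put
\[
b=\tfrac12\big(\Gamma+\sqrt{\Gamma^2-3\varepsilon}\big).
\]
Then $b>0$, $b\ge\sigma$, and $b+3\varepsilon/(4b)=\Gamma$. Let $\tau=\varepsilon/b$, and let $\xi_i=(q_i-p)/b$ for $i\notin H$. These satisfy $|\xi_i|\le\tau$ and $\sum_i\E\xi_i^2\le1$. Moreover,
\[
\sum_jc_j\big(\E I(h_j)-\tfrac34\tau\big)_+\ge\Gamma-\frac{3\varepsilon}{4b}=b .
\]
We can therefore choose $0\le\kappa_j\le(\E I(h_j)-\frac34\tau)_+$ with $\sum_jc_j\kappa_j=b$. Lemma \ref{lem:build}, with $W=Y_H$, gives functions $g_j(Y)\in[0,1]$ with
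\[
\E[g_j\mid Y_H]=h_j,\qquad \E[g_j\mid Y_i]=s_j(\theta)+\kappa_j\xi_i\quad(i\notin H).
\]
The first identity gives the required means, and the conditions for $i\in H$. For $i\notin H$, the second gives $\E[\sum_jc_jg_j\mid Y_i]=p+b\xi_i=q_i$. So $(g_j)$ is a splitting, and $\theta$ is attainable by Lemma \ref{lem:split}. \qed

\subsection{Proof Of Corollary \ref{cor:error}}

The function $\Gamma_H$ is concave, because the constraints are jointly affine in $\theta$ and $(h_j)$, and $I$ is concave. Put $\sigma_1=\sqrt{(\sigma^2-\varepsilon)_+}$ and $\sigma_2=\sqrt{\sigma^2+3\varepsilon}$. Then $\sigma_2-\sigma_1\le4\varepsilon/\sigma$, so
\[
t:=\frac{\sigma_2-\sigma_1}{\sigma_*-\sigma_1}\le\frac{4\varepsilon}{\sigma(\sigma_*-\sigma)}.
\]
It suffices to show $|U-U_H(\sigma^2)|\le t/2$. Both numbers lie in $[\theta_-,\theta_+]$, which settles the case $t\ge1$. For $t<1$, put $\theta_1=U_H(\sigma_1^2)$. By concavity,
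\[
\Gamma_H\big((1-t)\theta_1+t\theta_-\big)\ge(1-t)\sigma_1+t\sigma_*=\sigma_2 .
\]
Hence $U_H(\sigma_2^2)\ge\theta_1-t/2$. Both $U$ and $U_H(\sigma^2)$ lie in $[U_H(\sigma_2^2),\theta_1]$. \qed

\section{Proof Of Proposition \ref{prop:optimal}}

Take $\pi_0=\pi_1=\frac12$ and $p_0=p_1=\frac14$. Then $\theta\in[0,\frac14]$ and $\Lambda_\theta(\psi)=\frac12[\psi(\frac14-\theta)+\psi(\frac14+\theta)]$. Set $\sigma=\Lambda_{1/8}(I)\in(0,\sigma_*)$. For $w\in\{\frac14,\frac34\}$, let the $Y_i$ be Bernoulli$(w)$, and put
\[
b=\sqrt{dw(1-w)}=\frac{\sqrt{3d}}4,\qquad q_i(y)=\frac14+\frac{\sigma(y-w)}b,\qquad S=\sum_iY_i,\qquad T=\frac{S-dw}b .
\]
For large $d$ these are valid data. Both choices of $w$ give explained variance $\sigma^2$ and $\varepsilon=3\sigma/(4b)=\sigma\sqrt{3/d}$.

We claim that $\theta$ is attainable exactly when $\lambda:=\Lambda_\theta(L_T)\ge\sigma$. (A similar use of symmetry for compatibility appears in \cite{ab}.) Necessity is \eqref{eq:dual} with $F=T$. For sufficiency, choose functions $h_j$ of $S$ that attain $L_T(s_j(\theta))$, and put $R=\sum_jc_jh_j$. By symmetry and $\E[RT]=\lambda$, we have $\E[R\mid Y_i]=\frac14+\lambda(Y_i-w)/b$. So the functions $s_j+(\sigma/\lambda)(h_j-s_j)$ form a splitting.

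We next expand $L_T$. For an integer $k$, put $x=(k-\frac12-dw)/b$ and $x'=x+1/(2b)$. Let $\gamma=(1-2w)/b$. The lattice and local Edgeworth expansions \cite[Chapters VI and VII]{petrov} state that, uniformly for bounded $x$,
\begin{align*}
z_k:=\Pp(S\ge k)&=1-\Phi(x)+\tfrac\gamma6(x^2-1)\varphi(x)+o(1/b),\\
b\,\Pp(S=k)&=\varphi(x')\big[1+\tfrac\gamma6(x'^3-3x')\big]+o(1/b).
\end{align*}
De Moivre's identity $\E[(S-dw)\one\{S\ge k\}]=k(1-w)\Pp(S=k)$ follows by telescoping. It gives
\[
L_T(z_k)=\Big(1+\frac{(1-w)x'}b\Big)\,b\,\Pp(S=k)=\varphi(x)\big(1+\tfrac\gamma6x^3\big)+o(1/b).
\]
Since $I'(1-\Phi(x))=x$, we also have $I(z_k)=\varphi(x)[1+\frac\gamma6(x^3-x)]+o(1/b)$. The difference is $\frac\gamma6x\varphi(x)+o(1/b)$. The function $L_T$ is linear between consecutive $z_k$, which are $O(1/b)$ apart, so interpolation adds an error $O(b^{-2})$. Hence, uniformly on compact subsets of $(0,1)$,
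\[
L_T=I+\tfrac\gamma6\,II'+o(1/b).
\]
At $\theta=\frac18$, the derivative of $\Lambda_\theta(I)$ is $\frac12[I'(\frac38)-I'(\frac18)]<0$. Also $\Lambda_{1/8}(II')>0$, because $\frac18$ and $\frac38$ are below $\frac12$. Solving $\Lambda_U(L_T)=\sigma$ gives $U=\frac18+c'\gamma+o(1/b)$, with $c'>0$ independent of $w$ and $d$. The two choices of $w$ have $\gamma=\pm1/(2b)$, so their bounds differ by $c'/b+o(1/b)$. \qed

\section{Proof Of Proposition \ref{prop:hard}}

Let the $Y_i$ be uniform on $\{-1,1\}$. The Chow polytope $\mathcal C_n$ is the set of vectors $(\E g,\E[gY_1],\dots,\E[gY_n])$ with $g:\{-1,1\}^n\to[0,1]$. Testing membership in $\mathcal C_n$ is \#P-hard under Turing reductions \cite[Section 1.3 and Theorem 5.5]{gnr}.

Let $(a_0,\dots,a_n)$ be a rational vector. We may assume $|a_i|\le a_0\le1$, since otherwise it is not in $\mathcal C_n$. Take the least $k$ with $(n+k)2^{-k}\le\frac14$, and put $d=n+k$ and $\alpha=2^{-k}a_0$. Set $b_i=2^{-k}a_i$ for $i\le n$, and $b_i=\alpha$ for $i>n$. Consider the data
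\[
\pi_0=\pi_1=p_0=p_1=\tfrac12,\qquad q_i(y)=\tfrac12+b_iy .
\]
They are generated by $\Pp(Z=1\mid X,Y)=\frac12+\sum_ib_iY_i\in[\frac14,\frac34]$.

The value $\theta=\frac12-\alpha$ has a splitting exactly when some $h(Y)\in[0,1]$ has $\E h=\alpha$ and $\E[hY_i]=b_i$ for all $i$. Indeed, given a splitting, take $h(y)=\frac12[h_\wedge(y)+1-h_\vee(-y)]$. Given $h$, take $h_\wedge=h$ and $h_\vee(y)=1-h(-y)$.

For $i>n$, the conditions on $h$ say that $\E[h(1-Y_i)]=0$. They hold exactly when
\[
h(y)=g(y_1,\dots,y_n)\,\one\{y_{n+1}=\dots=y_d=1\}
\]
for some $g$ with values in $[0,1]$. The remaining conditions say that $\E g=a_0$ and $\E[gY_i]=a_i$. By Lemma \ref{lem:split} and Theorem \ref{thm:exact}, the vector lies in $\mathcal C_n$ if and only if $U\ge\frac12-\alpha$. \qed

\section{Proof For Theorem \ref{thm:lp}}

Let $\mathcal G$ be the set of integer multiples of $\delta/(d+1)$ in $[-\delta,1+\delta]$. The program has the variable $\theta\in[\theta_-,\theta_+]$, and nonnegative variables $\mu_{ji}(u)$ for $0\le i\le d$ and $\rho_{ji}(u,y,v)$ for $1\le i\le d$. Here $u,v\in\mathcal G$ and $y\in\cY_i$. It maximises $\theta$ subject to the following constraints, for all values of the free indices:
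\begin{align*}
\sum_u\mu_{j0}(u)&=1, & \sum_uu\,\mu_{j0}(u)&=s_j(\theta),\\
\sum_v\rho_{ji}(u,y,v)&=\mu_{j,i-1}(u)\,\Pp(Y_i=y), & \sum_{u,y}\rho_{ji}(u,y,v)&=\mu_{ji}(v),\\
\sum_{y,v}(v-u)\,\rho_{ji}(u,y,v)&=0, & \sum_jc_j\sum_{u,v}v\,\rho_{ji}(u,y,v)&=\Pp(Y_i=y)\,q_i(y).
\end{align*}
Since $|\mathcal G|=O(d/\delta)$, its size is as stated.

\paragraph{Part (a)} Let $(h_j)$ be a splitting of $\theta$, and fix $j$. Put $D_i=\E[h_j\mid Y_1,\dots,Y_i]-\E[h_j\mid Y_1,\dots,Y_{i-1}]$. Let $[z]$ denote an unbiased random rounding of $z$ to a neighbouring multiple of $\delta/(d+1)$, with fresh randomness at each use. Define
\[
M_0=[s_j(\theta)],\qquad M_i=[M_{i-1}+D_i].
\]
There are at most $d+1$ roundings, so $M_i$ is within $\delta$ of $\E[h_j\mid Y_1,\dots,Y_i]$ and lies in $\mathcal G$. The variable $M_{i-1}$ is independent of $Y_i$, and $\E[M_i-M_{i-1}\mid M_{i-1}]=0$. Also
\[
\E[M_i\mid Y_i]=s_j(\theta)+\E[D_i\mid Y_i]=\E[h_j\mid Y_i].
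\]
Take $\mu_{ji}$ to be the law of $M_i$, and $\rho_{ji}$ the law of $(M_{i-1},Y_i,M_i)$. All constraints hold, so $\theta\le\widehat U$.

\paragraph{Part (b)} Take an optimal solution, and fix $j$. Draw $M_0$ from $\mu_{j0}$, independently of $Y$. Then draw each $M_i$ with probabilities proportional to $\rho_{ji}(M_{i-1},Y_i,\cdot)$, using fresh randomness. By induction, $(M_{i-1},Y_i,M_i)$ has law $\rho_{ji}$. The fifth constraint makes $(M_i)$ a martingale for the filtration generated by $M_0,Y_1,M_1,\dots,Y_i,M_i$. Thus $h_j=\E[M_d\mid Y]$ satisfies $\E[h_j\mid Y_i]=\E[M_i\mid Y_i]$. The functions $h_j$ therefore satisfy \eqref{eq:split} at $\theta=\widehat U$, with values in $[-\delta,1+\delta]$.

Apply the map $z\mapsto(z+\delta)/(1+2\delta)$ to every $h_j$, $p_x$ and $q_i$. It sends $[-\delta,1+\delta]$ onto $[0,1]$, and moves points of $[0,1]$ by at most $\delta$. The value $\widehat U/(1+2\delta)$ satisfies \eqref{eq:tp} for the new data, and the new functions are a splitting of it. Lemma \ref{lem:split} gives the required SCM.

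\paragraph{Part (c)} In the given SCM, put $h^\circ_x=\Pp(Z=1\mid X=x,Y)$. Let $h^\circ_\wedge,h^\circ_\vee$ be $h^\circ_0,h^\circ_1$, arranged in increasing order of their means. This is a splitting of $\theta_-$ with values in $[\eta,1-\eta]$. Take the functions $h_j\in[-\delta,1+\delta]$ from part (b), and let $t=\delta/(\eta+\delta)$. The functions $(1-t)h_j+th_j^\circ$ lie in $[0,1]$, so they form a splitting of $(1-t)\widehat U+t\theta_-$. Hence
\[
\widehat U-U\le t(\widehat U-\theta_-)\le\frac{\delta}{2\eta}.
\]
This proves the theorem. \qed

\section{Extension To The Full Counterfactual Distribution}\label{app:ext}

Let $\zeta\in\{0,1\}^K$ have any law $\nu$ with $\E\zeta_x=p_x$. List the numbers $\sum_x\pi_xz_x$, for $z\in\{0,1\}^K$, as $0=t_0<t_1<\dots<t_n=1$. Replace the weights and success rates of Section \ref{sec:marginal} by
\[
c_j=t_j-t_{j-1},\qquad s_j=\Pp\Big(\sum_x\pi_x\zeta_x\ge t_j\Big),\qquad 1\le j\le n.
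\]
Then $\nu$ is the law of $(Z_x)_x$ in a compatible SCM if and only if these numbers have a splitting. For necessity, take $h_j=\Pp(\sum_x\pi_xZ_x\ge t_j\mid Y)$. Sufficiency is Lemma \ref{lem:couple}.

The proofs of criterion \eqref{eq:dual} and of Theorem \ref{thm:main} use only $c_j\ge0$, $s_j\in[0,1]$, $\sum_jc_j=1$ and $\sum_jc_js_j=p$. So they apply to these numbers. In particular, if $\Gamma_H(\nu)$ is defined from them as before, then
\[
\Gamma_H(\nu)\ge\sqrt{\sigma^2+3\varepsilon}
\quad\Longrightarrow\quad
\nu\text{ occurs in a compatible SCM}
\quad\Longrightarrow\quad
\Gamma_H(\nu)\ge\sqrt{(\sigma^2-\varepsilon)_+}.
\]

\end{document}
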